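\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}^L}
\newcommand{\I}{\mathcal{I}_L}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[A Short Analysis of Truncated Multi-Sinkhorn]{A Short Analysis of the
Truncated Multi-Sinkhorn Algorithm for Adversarial Training Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

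\begin{document}

\begin{abstract}
The optimal adversarial risk of a multiclass classification problem can be
bounded from below by solving a truncated multimarginal optimal transport (MOT)
problem. Garc\'ia Trillos, Jacobs, Kim and Werenski designed a Sinkhorn
algorithm for this problem and bounded its number of iterations, its error and
its running time. We give a short, self-contained proof of these results. The
iteration bound comes from a single telescoping sum anchored at the last
iterate. The error bound comes from the fact that every iterate is dual feasible
for the unregularized problem. Neither argument uses a solution of the
regularized problem. The iteration bound obtained is linear in the number of
classes, where the original one is quadratic.
\end{abstract}

\maketitle

\section{Introduction}

In adversarial training, a classifier is judged on data that an opponent may
move by a distance $\varepsilon$. The smallest risk attainable by any classifier
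is then a natural benchmark. With $K$ classes, this risk is determined by a
\emph{multimarginal optimal transport} (MOT) problem \cite{GJK}, or equivalently
by a linear program on a hypergraph \cite{Dai}. Keeping only the interactions
among at most $L$ classes gives a smaller problem and a lower bound on the risk.
Garc\'ia Trillos, Jacobs, Kim and Werenski \cite{GJKW} solve the truncated
problem by a greedy Sinkhorn iteration followed by rounding. Their main results
are a bound on the number of iterations and the resulting guarantee on accuracy
and running time. The purpose of this paper is to prove both by a simpler
argument.

The analysis of such algorithms has an established pattern. Altschuler, Weed and
Rigollet \cite{AWR} express the decrease of the dual energy as a
Kullback--Leibler divergence and apply Pinsker's inequality. Dvurechensky,
Gasnikov and Kroshnin \cite{DGK} add that bounded potentials and convexity make
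the optimality gap at most a multiple of the marginal error. They derive a rate
for the gap and then convert it into a rate for the marginal error by a switching
argument. Lin, Ho, Cuturi and Jordan \cite{LHCJ} extend this to MOT. For two
marginals the conversion can also be done by a doubling argument, which uses
monotonicity of the marginal entropies \cite{GN,Wang}. Peyr\'e \cite{Peyre}
obtains a rate for the gap for general linear programs with two blocks of
constraints, given uniform primal and dual bounds.

The work closest to ours is \cite{GJKW} itself, which contains the only proof of
these results known to us.\footnote{Statement numbers and comments on proofs
refer to the January 2024 arXiv version of \cite{GJKW}. We have not compared it
with the journal version.} It adapts the pattern above to marginals of unequal
mass. The iteration bound there rests on six auxiliary statements. They estimate
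a dual minimizer as well as the iterates, prove a Pinsker inequality valid for
small divergences, separate the iterations to which it applies from the others,
and carry out the switching argument. The error bound rounds an optimal plan onto
the marginals of the computed plan and compares the two in an auxiliary entropic
problem.

\subsection{Our contributions}
\begin{itemize}
\item We measure the energy from the \emph{last iterate} and add a constant
proportional to the stopping tolerance. Until the algorithm stops, this quantity
is bounded away from zero and is at most a multiple of the marginal error. One
inequality then holds at every step, and its sum is the iteration bound. The dual
minimizer, the two kinds of iterations and the switching argument all disappear.

\item We bound the error by weak duality, using the final potential cut off from
below. This replaces the second rounding and the auxiliary entropic problem. The
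same lemma on the iterates serves for the iteration bound and the error bound.

\item The iteration bound improves by a factor $K$ and holds for every tolerance
in $(0,1]$. The argument also settles two steps of the original proof that need
further justification; see Remark \ref{rem:original}.
\end{itemize}

Several ingredients are borrowed, although everything we use is proved below.
The formula for the energy decrease and the idea of the rounding estimate are
from \cite{AWR}, and the use of convexity is from \cite{DGK}. Bounding the
potentials by means of singletons is from \cite[Lemma A.6]{GJKW}. A Pinsker
inequality for unnormalized vectors without a smallness assumption appears in
\cite[Lemma 2.1]{vA}. Telescoping reciprocal gaps is classical
\cite[\S 2.1.5]{Nesterov}, and Wang \cite[Lemma 3.3]{Wang} also compares the
iterates with points other than a minimizer. Dual feasibility of Sinkhorn iterates
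is known for two marginals; see, e.g., \cite{Kam}.

\subsection{Outline}
Section \ref{sec:prelim} sets up the truncated problem. Section \ref{sec:alg}
recalls the algorithms and states the theorems. Section \ref{sec:conclusion}
contains closing comments, and the complete proofs are in Appendix \ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts and notation}
Fix $K\ge2$ and a truncation level $1\le L\le K$. The labeled data form a finite
set $\Z=\X_1\sqcup\dots\sqcup\X_K$, where the class $\X_i$ has $n_i\ge1$ points.
As in \cite{GJKW}, $n$ is a reference class size and $C^*:=\max_i n_i/n$ is
regarded as a fixed constant. The data distribution $\mu$ is a probability vector
on $\Z$ with $\mu_{\min}:=\min_z\mu(z)>0$. A subscript $i$ on a vector denotes
restriction to $\X_i$, so that $\sum_i\norm{\mu_i}_1=1$. For positive vectors
$a,b$ on a common finite set, let
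\[
\KL(a\|b):=\sum_z\Bigl(b(z)-a(z)+a(z)\log\frac{a(z)}{b(z)}\Bigr).
\]

\begin{definition}
An \emph{interaction} is a nonempty set $\iota\subseteq\Z$ of at most $L$ points,
no two in the same class. Each interaction has a given cost
$c(\iota)\in[0,\infty]$, and singletons have cost $0$. We write $\I$ for the set
of interactions of finite cost, and put
\[
w(\iota):=1+c(\iota),\qquad W:=\max_{\iota\in\I}w(\iota),\qquad N:=(C^*Kn)^L .
\]
\end{definition}

Every interaction is the set of entries of some $L$-tuple of points. Hence
$2\le|\Z|\le|\I|\le|\Z|^L\le N$.

\subsection{The truncated MOT problem}
A \emph{plan} is a function $\pi:\I\to[0,\infty)$. For a plan $\pi$ and a
potential $g\in\R^{\Z}$, write
\[
P\pi(z):=\sum_{\iota\ni z}\pi(\iota),\qquad g[\iota]:=\sum_{z\in\iota}g(z),
\qquad\text{so that}\qquad \ip{g}{P\pi}=\sum_{\iota}g[\iota]\,\pi(\iota).
\]
The truncated MOT problem is
\begin{equation}\label{eq:MOT}
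V:=\min\{\ip{w}{\pi}:\ \pi\ge0,\ P\pi=\mu\}.
\end{equation}
A plan $\pi$ is a \emph{$\delta$-approximate solution} if $P\pi=\mu$ and
$\ip{w}{\pi}\le V+\delta$.

This is the problem of \cite{GJKW}, with all couplings collected in one vector.
The tensors $\pi_A$ and $c_A$ used there are the restrictions of $\pi$ and $c$ to
the interactions with label set $A$; entries of infinite cost carry no mass. In
adversarial training, $c(\iota)=0$ if the points of $\iota$ lie in a common closed
$\varepsilon$-ball, and $c(\iota)=\infty$ otherwise. For this cost $1-V$ is a
lower bound on the optimal adversarial risk \cite{GJK,GJKW}. We do not use this
interpretation in the proofs.

\section{Algorithms}\label{sec:alg}

\subsection{Entropic regularization approach}
The three algorithms below are Algorithms 2--4 of \cite{GJKW} in our notation.
For $\eta>0$ and $g\in\R^{\Z}$, define
\begin{equation}\label{eq:energy}
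\pi_g(\iota):=\exp\Bigl(\frac{g[\iota]-w(\iota)}{\eta}\Bigr),\qquad
\G(g):=\norm{\pi_g}_1-\frac{\ip{g}{\mu}}{\eta}.
\end{equation}
The energy $\G$ is convex, with gradient $(P\pi_g-\mu)/\eta$. For an iterate
$g^t$ we abbreviate
\[
\pi^t:=\pi_{g^t},\qquad p^t:=P\pi^t,\qquad E_t:=\norm{p^t-\mu}_1 .
\]

\begin{algorithm}[H]
\caption{Truncated multi-Sinkhorn}\label{alg:sinkhorn}
\begin{algorithmic}
\Require distribution $\mu$, parameter $\eta>0$, tolerance $\delta'>0$.
\State Set $t=0$ and $g^0=0$.
\While{$E_t>\delta'$}
\State Pick a class $I$ that maximizes $\KL(\mu_I\|p^t_I)$.
\State Put $g^{t+1}=g^t+\eta\log(\mu/p^t)$ on $\X_I$ and $g^{t+1}=g^t$ elsewhere.
\State Increase $t$ by one.
\EndWhile
\Ensure $\pi^t$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Rounding}\label{alg:round}
\begin{algorithmic}
\Require plan $\pi$, distribution $\mu$.
\State Set $\pi'=\pi$.
\For{$i=1,\dots,K$ and each $z\in\X_i$}
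\State If $P\pi'(z)>\mu(z)$, multiply all $\pi'(\iota)$ with $\iota\ni z$ by
$\mu(z)/P\pi'(z)$.
\EndFor
\State Put $r=\mu-P\pi'$. Form $\widehat\pi$ from $\pi'$ by adding $r(z)$ at each
singleton $\{z\}$.
\Ensure $\widehat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Multi-Sinkhorn followed by rounding}\label{alg:full}
\begin{algorithmic}
\Require accuracy $\delta$. Set $\eta=\delta/(4\log N)$ and $\delta'=\delta/(4LW)$.
\State \textbf{Step 1.} Put
$\widetilde\mu_i=\bigl(1-\frac{\delta'}{4K}\bigr)\mu_i
+\frac{\delta'}{4K}\frac{\norm{\mu_i}_1}{n_i}\mathbf 1$ for each $i$.
\State \textbf{Step 2.} Run Algorithm \ref{alg:sinkhorn} with $\widetilde\mu$,
$\eta$ and tolerance $\delta'/2$ to get $\pi$.
\State \textbf{Step 3.} Run Algorithm \ref{alg:round} with $\pi$ and $\mu$ to get
$\widehat\pi$.
\Ensure $\widehat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The pseudocode in \cite{GJKW} has $\widetilde\mu$ in Step 3. The proof there
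rounds to $\mu$, as feasibility for \eqref{eq:MOT} requires, and we do the same.
\end{remark}

\begin{remark}\label{rem:cost}
Following \cite{GJKW}, we count $O(|\I|)$ operations for one iteration of
Algorithm \ref{alg:sinkhorn}. This hides no factor $L$ when $\I$ is closed under
taking nonempty subsets, as it is for the adversarial cost and for every finite
cost. Indeed, order each interaction by label, and arrange $\I$ in a forest in
which the parent of $\iota$ is $\iota$ without its last point. One pass from the
roots gives all the sums $g[\iota]$. One pass from the leaves gives the mass of
every subtree. Then $P\pi_g(z)$ is the sum of the subtree masses at the nodes
whose last point is $z$. The forest is built once, by radix sort, in $O(L|\I|)$
operations.
\end{remark}

\subsection{Theoretical results}
We begin with the number of iterations.

\begin{theorem}\label{thm:iteration}
Let $\eta>0$ and $0<\delta'\le1$, and put $\Rb:=L+\eta\log(N/\mu_{\min})$. Then
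Algorithm \ref{alg:sinkhorn} stops after $T$ iterations, where
\begin{equation}\label{eq:T}
T\le K\,\G(g^0)+\frac{13K\Rb}{\eta\delta'}.
\end{equation}
\end{theorem}

The constant $\Rb$ is the same as in \cite{GJKW}. Since $\G(g^0)>0$ and
$K\le1/\min_i\norm{\mu_i}_1$, inequality \eqref{eq:T} implies
\begin{equation}\label{eq:Told}
T\le2+\Bigl\lceil\frac{\G(g^0)}{\min_i\norm{\mu_i}_1}\Bigr\rceil
+\frac{14K^2\Rb}{\eta\delta'},
\end{equation}
which is \cite[Theorem 3.8]{GJKW}, stated there for sufficiently small $\delta'$.

The next statement is \cite[Theorem 3.11]{GJKW}, together with a bound on the
cost.

\begin{theorem}\label{thm:round}
Let $\pi$ be a plan, let $\mu$ be any positive vector on $\Z$, and put
$E:=\norm{P\pi-\mu}_1$. Algorithm \ref{alg:round} returns a plan $\widehat\pi$
with
\[
P\widehat\pi=\mu,\qquad \norm{\widehat\pi-\pi}_1\le LE,\qquad
\ip{w}{\widehat\pi}\le\ip{w}{\pi}+LE .
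\]
\end{theorem}

Together they lead to the guarantee for the complete method,
\cite[Theorem 3.12]{GJKW}.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1$. The output of Algorithm \ref{alg:full} is a
$\delta$-approximate solution of \eqref{eq:MOT}. If $\mu_{\min}=\Omega(1/n)$,
then Step 2 takes $O(KL^3W\log(C^*Kn)/\delta^2)$ iterations, and the total number
of operations is
\[
O\Bigl(\frac{L^2K^2\,W\,|\I|\log(C^*Kn)}{\delta^2}\Bigr).
\]
\end{theorem}

\begin{remark}
Placing $\mu$ on the singletons shows that $V\le1$, so $\delta\le1$ is the
relevant range. The accuracy statement does not depend on this restriction. Its
proof uses only $\delta\le W$, and for $\delta>W$ every feasible plan is
$\delta$-approximate because its mass is at most $1$.
\end{remark}

\begin{remark}\label{rem:original}
Two steps in \cite{GJKW} need more justification than is given there. First, the
term $\G(g^0)/\min_i\norm{\mu_i}_1$ in \eqref{eq:Told} is obtained as if the total
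decrease of the energy were at most $\G(g^0)$. But $\G$ can be negative: for $L=1$
its minimum is $1-1/\eta-\ip{\log\mu}{\mu}$. Second, since $\Rb\ge L$, inserting
the parameters of Algorithm \ref{alg:full} into \eqref{eq:Told} produces the factor
$K^2L^3$ rather than $K^2L^2$. Both statements are nevertheless correct, because
\eqref{eq:T} implies \eqref{eq:Told} and produces the factor $KL^3\le K^2L^2$.
\end{remark}

\section{Conclusion and future works}\label{sec:conclusion}

The guarantees for the truncated multi-Sinkhorn algorithm follow from one lemma
on the iterates, one telescoping sum and weak duality. The proof of Theorem
\ref{thm:main} also gives a computable potential $h$ with
$\ip{h}{\mu}\le V\le\ip{w}{\widehat\pi}$. This bracket is valid for every $\eta$,
so it certifies the accuracy of a run even when $\eta$ is chosen larger than the
theory prescribes. The same proof shows that the tolerance $\delta'=\delta/(4L)$
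would suffice, which removes $W$ from the running time.

The greedy rule enters only through \eqref{eq:descent} below. It would be
interesting to have an equally short analysis of the cyclic rule that keeps the
linear dependence on $K$.

\appendix
\section{Proofs}\label{sec:app}

\subsection{Analysis of Algorithm \ref{alg:sinkhorn}}
An interaction contains at most one point of the chosen class $\X_I$. So the
update multiplies $\pi^t(\iota)$ by $\mu(z)/p^t(z)$ if $\iota$ contains
$z\in\X_I$, and leaves the other entries unchanged. In particular $p^{t+1}=\mu$ on
$\X_I$, and the mass of the plan decreases by $\sum_{z\in\X_I}(p^t(z)-\mu(z))$.
By \eqref{eq:energy} and the choice of $I$,
\begin{equation}\label{eq:descent}
\G(g^t)-\G(g^{t+1})=\KL(\mu_I\|p^t_I)\ge\frac1K\KL(\mu\|p^t).
\end{equation}

\begin{lemma}\label{lem:iterates}
Every iterate satisfies $g^t[\iota]\le w(\iota)$ for all $\iota\in\I$, and
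$1-\Rb\le g^t\le1$.
\end{lemma}

\begin{proof}
The entries of $\pi^0$ are at most $1$. An entry changed at step $t$ contains some
$z\in\X_I$, so it becomes at most $p^{t+1}(z)=\mu(z)\le1$. Thus $\pi^t\le1$ for
all $t$, which is the first claim. For singletons it reads $g^t\le1$.

The value $g^t(z)$ is either the initial value $0\ge1-\Rb$, or equals $g^s(z)$ for
a time $s$ with $p^s(z)=\mu(z)$. In the second case $g^s\le1$ and $w\ge0$ give
\[
\mu_{\min}\le p^s(z)\le N\exp\bigl((g^s(z)+L-1)/\eta\bigr),
\]
that is, $g^s(z)\ge1-\Rb$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iteration}]
Let $T\ge0$ be any integer such that $E_t>\delta'$ for all $t<T$. It is enough to
prove \eqref{eq:T} for every such $T$. Put $\rho:=\Rb/\eta$ and
\[
b_t:=\G(g^t)-\G(g^T)+\rho\delta',\qquad 0\le t\le T .
\]

Fix $t<T$. For $x,y>0$ we have
\[
y-x+x\log\frac xy=\int_x^y\frac{s-x}{s}\,ds\ge\frac{(y-x)^2}{2\max(x,y)} .
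\]
Also $\sum_z2\max(\mu(z),p^t(z))\le2+2E_t\le3+E_t^2$. The Cauchy--Schwarz
inequality and \eqref{eq:descent} therefore give
\begin{equation}\label{eq:progress}
E_t^2\le(3+E_t^2)\,\KL(\mu\|p^t)\le K(3+E_t^2)(b_t-b_{t+1}).
\end{equation}
In particular $b_t$ decreases to $b_T=\rho\delta'>0$. Lemma \ref{lem:iterates}
gives $\norm{g^t-g^T}_\infty\le\Rb$, so by convexity of $\G$ and $\delta'<E_t$,
\begin{equation}\label{eq:gap}
0<b_{t+1}\le b_t\le\frac1\eta\ip{g^t-g^T}{p^t-\mu}+\rho\delta'\le2\rho E_t .
\end{equation}
Divide \eqref{eq:progress} by $KE_t^2$, and use
$1/E_t^2\le4\rho^2/(b_tb_{t+1})$ from \eqref{eq:gap}:
\[
\frac1K\le(b_t-b_{t+1})+12\rho^2\Bigl(\frac1{b_{t+1}}-\frac1{b_t}\Bigr).
\]
Summing over $t<T$ yields
\[
\frac TK\le\G(g^0)-\G(g^T)+\frac{12\rho}{\delta'} .
\]
Finally, $g^T\le1$ implies $-\G(g^T)\le1/\eta\le\rho/\delta'$, and \eqref{eq:T}
follows.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:round}}

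\begin{proof}[Proof of Theorem \ref{thm:round}]
Write $E=E_++E_-$, where $E_+$ and $E_-$ are the masses of the positive and
negative parts of $P\pi-\mu$. The loop only decreases entries. Treating $z$
removes mass at most $(P\pi(z)-\mu(z))_+$, and from then on the marginal at $z$ is
at most $\mu(z)$. Hence $\norm{\pi-\pi'}_1\le E_+$ and $r\ge0$, and $\widehat\pi$
is a plan with $P\widehat\pi=\mu$. Since interactions have at most $L$ points,
\[
\norm{r}_1=\sum_z(\mu-P\pi)(z)+\sum_zP(\pi-\pi')(z)\le E_--E_++LE_+ .
\]
So $\norm{\widehat\pi-\pi}_1\le E_++\norm{r}_1\le LE$. The cost bound follows
because $\widehat\pi$ can exceed $\pi$ only on singletons, where $w=1$.
\end{proof}

\subsection{Analysis of Algorithm \ref{alg:full}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Step 1 mixes $\mu$ with its class averages. Thus $\widetilde\mu$ is a probability
vector with $\widetilde\mu\ge\mu_{\min}$ and
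$\norm{\widetilde\mu-\mu}_1\le\delta'/2$, and Theorem \ref{thm:iteration} and Lemma
\ref{lem:iterates} apply to Step 2. Let $\pi=\pi_g$ be its output and put
$p:=P\pi$. Then $\norm{p-\mu}_1\le\delta'\le1/4$.

\emph{Accuracy.} Let $h:=\max(g,1-L)$. By Lemma \ref{lem:iterates},
$1-L\le h\le1$. Moreover $h[\iota]\le w(\iota)$ for every $\iota\in\I$. Indeed,
either $h=g$ on $\iota$ and the lemma applies, or one term of $h[\iota]$ equals
$1-L$ and then $h[\iota]\le0$. Summing against an optimal plan for \eqref{eq:MOT}
gives $\ip{h}{\mu}\le V$. Therefore
\[
\ip{g}{p}\le\ip{h}{p}\le\ip{h}{\mu}+L\delta'\le V+L\delta' .
\]
Next, apply $y\log(1/y)\le1/e$ with $y=N\pi(\iota)$. Since
$\norm{\pi}_1\le\norm{p}_1\le5/4$ and $2\le|\I|\le N$, the definition of $\pi_g$
gives
\[
\ip{w}{\pi}-\ip{g}{p}=\eta\sum_\iota\pi(\iota)\log\frac1{\pi(\iota)}
\le\eta\Bigl(\frac54\log N+\frac1e\Bigr)\le2\eta\log N=\frac\delta2 .
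\]
Combining the last two displays with Theorem \ref{thm:round}, we obtain
$P\widehat\pi=\mu$ and
\[
\ip{w}{\widehat\pi}\le\ip{w}{\pi}+L\delta'\le V+2L\delta'+\frac\delta2\le V+\delta .
\]

\emph{Running time.} We have $\G(g^0)\le Ne^{-1/\eta}=N^{1-4/\delta}\le1$. If
$\mu_{\min}=\Omega(1/n)$, the constant $\Rb$ for $\widetilde\mu$ satisfies
\[
\frac{\Rb}{\eta}\le\frac{4L\log N}{\delta}+\log\frac{N}{\mu_{\min}}
=O\Bigl(\frac{L^2\log(C^*Kn)}{\delta}\Bigr).
\]
By Theorem \ref{thm:iteration}, the number of iterations in Step 2 is at most
\[
K+\frac{26K\Rb}{\eta\delta'}=O\Bigl(\frac{KL^3W\log(C^*Kn)}{\delta^2}\Bigr).
\]
Each costs $O(|\I|)$ operations (Remark \ref{rem:cost}), and the remaining work
costs $O(L|\I|)$. As $L\le K$, the stated bound follows.
\end{proof}

\end{document}
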